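# Synchronization of Networked Chaotic Systems via Quantized Sampled Outputs: An Entropy Law for the Error Floor

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note studies how accurately identical nonlinear agents can be synchronized when each broadcasts only quantized samples of its own output. The network is directed and rooted at an unforced leader, and the followers are fully actuated and know their own states. The dynamics are analytic and observable, the leader moves on a compactly supported ergodic measure of entropy $h$, and the outputs obey no integer relation.

For a fixed uniform quantizer, assume also Pesin's entropy formula. Let the quantization step $\Delta$ tend to zero, and then let the sampling period $\tau$ tend to zero outside a countable set. For $h>0$, the least mean absolute output error over all causal protocols lies asymptotically between $0.392\,\Delta\tau h$ and $\frac12\Delta\tau h$, on every rooted graph. It is asymptotic to $\frac12\Delta\tau h$ when exactly one Lyapunov exponent is positive, as on the Lorenz attractor. No dither or noise model is used.

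For finite-level quantizers whose zooming parameter is scheduled in advance, possibly at random, and for small $\tau$, the time-averaged mean error can be made zero if and only if $h=0$.

## I. Introduction

Digitally coupled systems exchange sampled and quantized data. If every transmitter runs a suitable dynamic encoder, exact synchronization is possible for many agent models [2]–[4]. If it merely rounds its output, the usual guarantee is convergence to a neighborhood whose size is proportional to the quantization step [1], [5]. For linear agents, dither or channel noise combined with decreasing gains can remove this residual error [6], [7].

Wang, Feng, Lou and Chen [1] obtained such a neighborhood for harmonic oscillators that exchange quantized samples of their absolute velocities. They also proposed a zooming schedule intended to remove the error, and named general complex dynamical systems as a topic for future study. Two questions follow. How much of the residual error is forced by the quantizer, whatever the protocol? For which dynamics can a zooming schedule remove it?

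For chaotic systems, data-rate theorems give the channel capacity needed when the encoder can be designed freely [8], [9]. They do not give the error caused by a prescribed memoryless quantizer. Fradkov, Andrievsky and Evans [10] showed that the error of a particular observer for Lurie systems is proportional to the transmission error.

The closest work is by Paulin, Jasra, Crisan and Beskos [11]. For independent uniform observation noise, they bound the diameters of the supports of the smoothing and filtering distributions from above and below by multiples of the noise level. Their lower bounds are verified for the geometric Lorenz model and are of order $\tau$ times the noise level for the smoother. The constants depend on the model.

This note answers both questions, for leader–follower networks of fully actuated agents, in terms of the Kolmogorov–Sinai entropy $h$. Under the assumptions in the abstract, Theorem 1 identifies the high-resolution error floor as $\Delta\tau h$ times a factor in $[0.392,\,0.5]$. This interval does not depend on the dimension, the output map or the graph. The factor is $\frac12$ when one exponent is positive; for several positive exponents its exact value is not determined here. Theorem 2 shows that prescheduled zooming can remove the floor exactly when $h=0$.

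A heuristic explains the constant. Suppose that the leader's output is known to lie in an interval of length $w\ll\Delta$, which expands at rate $\lambda$. A threshold falls inside it with probability $w/\Delta$, and then supplies $\frac12$ nat on average. Balancing information against expansion gives $w/(2\Delta)=\tau\lambda$, so the midpoint has mean error $w/4=\frac12\Delta\tau\lambda$. The proof must show that deterministic round-off behaves in this way, that the infinite past and the fine structure of the attractor give no further advantage, and that relaying through the network costs nothing to first order.

Several ideas come from earlier work. Consistent reconstruction is known to beat the white-noise model of round-off [12]. Duncan's theorem [13] relates information to causal estimation error for Gaussian noise. Asymptotic whiteness of round-off is classical [14], although it is proved below for measures that may be singular. Lemma 2(a) is Pitman's equivariance argument [15], and the functional $\Phi$ is known as cumulative paired entropy [16].

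*Notations.* For a vector or array, $|\cdot|$ is the $l_1$-norm, and $\|\cdot\|$ is the induced matrix norm. The superscript $l$ denotes a coordinate. Floors, fractional parts, quantizers and medians act coordinatewise. Logarithms are natural unless a base is shown. Shannon entropy is denoted by $H$, and $H_2(u)=-u\log u-(1-u)\log(1-u)$. Finally,
$$\kappa=\Big(2\int_0^{1/2}\frac{H_2(u)}{u}\,du\Big)^{-1}=\Big(2\log2-\log^22+\frac{\pi^2}{6}\Big)^{-1}=0.3920\ldots$$

## II. Preliminaries and Problem Statement

### A. Preliminaries

For a bounded real random variable $W$ with distribution function $\Gamma$, put
$$\operatorname{dev}(W)=\min_b\mathbb E|W-b|=\int\min\{\Gamma,1-\Gamma\}\,ds,\qquad \Phi(W)=\int H_2(\Gamma(s))\,ds .$$
The minimum is attained at a median. For a random vector, $\operatorname{dev}$ and $\Phi$ are summed over the coordinates.

**Lemma 1.** Let $W$ be real and bounded.

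(a) $\Phi(W)\ge(2\log2)\operatorname{dev}(W)$.

(b) If $W$ has a log-concave density, then $\kappa\Phi(W)\le\operatorname{dev}(W)\le\frac12\Phi(W)$. If $W$ is uniform on an interval of length $w$, then $\Phi(W)=w/2$ and $\operatorname{dev}(W)=w/4$.

(c) $\int_0^1H(\lfloor t+W\rfloor)\,dt\le\Phi(W)$, with equality if $W$ is confined to an interval of length less than one.

*Proof.* Part (a) follows from $H_2(u)\ge(2\log 2)\min\{u,1-u\}$.

For (b), let $g(u)$ be the density of $W$ at its $u$-quantile. Log-concavity makes $g$ positive and concave on $(0,1)$ [18]. With $\psi(u)=1/g(u)+1/g(1-u)$,
$$\operatorname{dev}(W)=\int_0^{1/2}u\,\psi(u)\,du,\qquad\Phi(W)=\int_0^{1/2}H_2(u)\psi(u)\,du .$$
On $(0,\frac12]$, the function $\psi$ is nonincreasing, since it is convex and symmetric about $\frac12$. The function $u\psi(u)$ is nondecreasing, since $g$ is concave and positive. Moreover, $H_2(u)/u$ is decreasing and
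$$\int_0^{1/2}\Big(\frac{H_2(u)}u-2\Big)u\,du=0,\qquad\int_0^{1/2}\Big(\frac{H_2(u)}u-\frac1\kappa\Big)du=0 .$$
Each integrand changes sign once, from positive to negative. Inserting the weight $\psi$ in the first integral makes it nonnegative, and inserting $u\psi$ in the second makes it nonpositive. These are the two inequalities. The uniform case is a direct computation.

For (c), the events $\{t+W<j\}$, $j\in\mathbb Z$, determine $\lfloor t+W\rfloor$. Its entropy is therefore at most $\sum_jH_2(\Gamma(j-t))$ for almost every $t$, and integration gives the bound. In the last case at most one term is nonzero. ∎

The next lemma concerns a linear model of quantization. Let $a_0,a_1,\ldots$ be $p\times d$ matrices such that $G_N=\sum_{k<N}a_k^\top a_k$ is nonsingular. Let the *offsets* $\theta_0,\theta_1,\ldots$ be independent and uniform on $[0,1)^p$. Define the bounded convex set
$$Z_N(\theta)=\{v\in\mathbb R^d:\ \theta_k+a_kv\in[0,1)^p,\ 0\le k<N\}.\tag{1}$$
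Given $\theta$, let $V$ be uniform on $Z_N(\theta)$. Let $\theta'_k$ be the fractional part of $\theta_k+a_kV$.

**Lemma 2.**

(a) The sequence $\theta'$ has the same law as $\theta$, and $Z_N(\theta')=Z_N(\theta)-V$.

(b) Put $W=a_NV$, $D=\mathbb E\operatorname{dev}(W\mid\theta)$ and $I=\mathbb E\log(\operatorname{vol}Z_N/\operatorname{vol}Z_{N+1})$. Let $w$ be the sum of the lengths of the conditional ranges of the $W^l$. Then $D=\mathbb E|\operatorname{median}(W\mid\theta)|$ and
$$I\le\mathbb E\,\Phi(W\mid\theta)\le D/\kappa,\qquad D\le\tfrac12I+\mathbb Ew^2 .$$

(c) If $a$ is a row of one of $a_0,\ldots,a_{N-1}$, then $\mathbb E\big(\mathbb E[aV\mid\theta]\big)^2\le\frac1{12}\,aG_N^{-1}a^\top$.

*Proof.* (a) The identity for $Z_N$ follows from (1). For any finite number of offsets, at least $N$, the map $(\theta,v)\mapsto(\theta+av\bmod1,\,-v)$ is a volume-preserving involution. It preserves the joint density $\mathbf 1\{v\in Z_N(\theta)\}/\operatorname{vol}Z_N(\theta)$.

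(b) By (a), the median computed at $\theta'$ equals the median at $\theta$ minus $W$. This gives the formula for $D$.

The set $Z_{N+1}(\theta')+V$ is the part of $Z_N(\theta)$ on which $\lfloor\theta_N+a_Nv\rfloor$ takes the same value as at $V$. Hence $I$ is the expected conditional entropy of $\lfloor\theta_N+W\rfloor$ given $\theta$.

Fix $\theta_0,\ldots,\theta_{N-1}$, and let $\tilde I$ be the average of this entropy over $\theta_N$. Each $W^l$ is constant or log-concave, by Brunn's theorem. Subadditivity and Lemma 1 give $\tilde I\le\Phi(W)\le\operatorname{dev}(W)/\kappa$.

Suppose that $w<1$. The joint entropy is at least the sum over $l$ of the entropy of coordinate $l$ times the indicator that all other coordinates are constant. That event depends only on the other coordinates of $\theta_N$ and has probability at least $1-w$. Thus
$$\tilde I\ge(1-w)\Phi(W)\ge2(1-w)\operatorname{dev}(W).$$
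Since $\operatorname{dev}(W)\le w$, we obtain $\operatorname{dev}(W)\le\tilde I/2+w^2$. This also holds trivially for $w\ge1$.

(c) As in (b), the left side equals $\mathbb E\operatorname{Var}(aV\mid\theta)$. Stack $a_0,\ldots,a_{N-1}$ into a matrix $A$, and stack the first $N$ offsets likewise. Then $AV=\theta'-\theta$, so $aV=aG_N^{-1}A^\top(\theta'-\theta)$. The expected conditional variance is at most the second moment of $aG_N^{-1}A^\top(\theta'-\frac12\mathbf 1)$, which is $aG_N^{-1}a^\top/12$. ∎

### B. Quantizer

Two kinds of quantization are considered, in parallel with [1].

**Case 1 (fixed zooming parameter).** At every sampling instant the quantizer is $q(y)=\Delta\lfloor y/\Delta\rfloor$. The protocols constructed below keep the outputs bounded, so a sufficiently large finite range is enough.

**Case 2 (adjustable zooming parameter).** At the $k$th instant the quantizer is $\mu_kq(y/\mu_k)$, where $q$ is nondecreasing and has finitely many levels. The *schedule* $\mu=(\mu_k)$ is a positive sequence, deterministic or random. It is independent of the initial states and known to all agents.

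### C. Model description

Consider $n\ge2$ agents
$$\dot x_i=f(x_i)+u_i,\qquad y_i=Cx_i,\qquad x_i,u_i\in\mathbb R^d,\tag{2}$$
where $C\in\mathbb R^{p\times d}$ has rank $p$ and a right inverse $C^+$. The field $f$ is smooth and has a complete flow $\varphi^t$.

Let $\nu$ be an ergodic invariant probability measure with compact support $K$, and let $f$ be real-analytic near $K$. Polynomial fields are included by cutting them off far from $K$. Write $h$ for the entropy of $\varphi^1$ with respect to $\nu$, and $\lambda_1\ge\cdots\ge\lambda_d$ for the Lyapunov exponents.

Agent 1 is the leader: $u_1=0$, and $x=x_1(0)$ has law $\nu$. The other initial states are fixed. Every agent is reachable from the leader in the directed graph $\mathscr G$. At time $t_k=k\tau$, each agent sends its quantized output, called its *symbol*, to its out-neighbors. Nothing else is sent.

A *protocol* determines each follower's input on $[t_k,t_{k+1})$ from its own state history and the symbols it has received up to $t_k$. It may depend on the model, the graph, $\tau$ and the quantizer. By full actuation, a follower can choose $x_i(t_{k+1})$ freely. The *error floor* is
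$$\mathcal E=\inf_{\text{protocols}}\ \max_i\ \limsup_{M\to\infty}\frac1M\sum_{k=1}^M\mathbb E\,|y_i(t_k)-y_1(t_k)| .$$

The following assumptions will be used.

**(A1) Observability.** There are a compact neighborhood $\Omega$ of $K$ and constants $T,\alpha>0$ such that $\int_0^T|C\varphi^tz-C\varphi^tz'|\,dt\ge\alpha|z-z'|$ for all $z,z'\in\Omega$.

**(A2) No integer relation.** No nonzero $w\in\mathbb Z^p$ makes $w^\top Cx$ constant on $K$.

**(A3) Pesin's formula.** $h=\sum_j\max\{\lambda_j,0\}$.

Assumption (A1) always holds when $C=I_d$. For a scalar output, (A2) only says that the output is not constant. Assumption (A3) characterizes Sinai–Ruelle–Bowen (SRB) measures [19].

Put $F=\varphi^\tau$, $N_0=\lceil T/\tau\rceil$ and $Y_k=CF^kx$ for $k\in\mathbb Z$. The integrand in (A1) is Lipschitz in $t$, with constant $O(|z-z'|)$. Hence there is $\tau_0\in(0,\frac19]$ such that, for $\tau\le\tau_0$,
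$$\tau\sum_{k<N_0}|CF^kz-CF^kz'|\ge\tfrac\alpha2|z-z'|,\qquad z,z'\in\Omega.\tag{3}$$

Let $h_\Delta$ be the entropy rate of the stationary sequence $\lfloor Y_k/\Delta\rfloor$. By (3), its first $N_0$ terms partition $K$ into sets of diameter $O(\Delta)$. Entropies of partitions whose diameters tend to zero converge to the entropy of the map [17, Thm. 8.3], and $F$ has entropy $\tau h$. Therefore
$$\lim_{\Delta\to0}h_\Delta=\tau h.\tag{4}$$

**Lemma 3.** Assume (A2).

(a) Each $Y_0^l$ has an absolutely continuous law.

(b) Let $\theta_k^\Delta$ be the fractional part of $Y_k/\Delta$. There is a countable set $\mathcal T$ such that, for $\tau\notin\mathcal T$ and every $N$, the vector $(x,\theta_0^\Delta,\ldots,\theta_{N-1}^\Delta)$ converges in law to $\nu\otimes\mathrm{Unif}([0,1)^{pN})$ as $\Delta\to0$.

*Proof.* Take $w_0,\ldots,w_{N-1}\in\mathbb Z^p$, not all zero, and put $g_\tau(x)=\sum_kw_k^\top C\varphi^{k\tau}x$.

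Suppose first that $g_\tau$ is not constant on $K$. Almost every orbit is dense in $K$, so $t\mapsto g_\tau(\varphi^tx)$ is a nonconstant analytic function for almost every $x$. Its preimages of null sets are null. Invariance of $\nu$ and Fubini's theorem show that $g_\tau$ has an absolutely continuous law. This proves (a). By the Riemann–Lebesgue lemma, it also gives
$$\int\chi\, e^{2\pi\mathrm ig_\tau/\Delta}\,d\nu\to0\quad\text{for every continuous }\chi .$$
By Weyl's criterion, it remains to show that $g_\tau$ is constant on $K$ for only countably many $\tau$.

Otherwise $g_\tau$ is constant on $K$ for all $\tau$, because $g_\tau(x)-g_\tau(x')$ is analytic in $\tau$. Put $w^{(r)}=\sum_kk^rw_k$ and differentiate $r$ times at $\tau=0$. The $r$th time derivative of $w^{(r)\top}C\varphi^tx$ is then constant. This function of $t$ is a bounded polynomial, and hence is constant. Using a dense orbit and (A2), we get $w^{(r)}=0$ for all $r\ge0$. The Vandermonde determinant forces every $w_k$ to vanish, a contradiction. ∎

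## III. Main Results

Below, $c$ denotes constants that depend only on the agent model, $\nu$ and $n$. Constants $c'$ may also depend on $\tau$ and on the window lengths $N,L$. Neither kind depends on $\Delta$.

### A. Quantized coupling with a fixed zooming parameter

**Theorem 1.** Assume (A1)–(A3) and Case 1. For each $\tau\in(0,\tau_0]\setminus\mathcal T$ there is a number $\gamma(\tau)$, independent of $\mathscr G$, such that
$$\gamma(\tau)\le\liminf_{\Delta\to0}\frac{\mathcal E}\Delta\le\limsup_{\Delta\to0}\frac{\mathcal E}\Delta\le\gamma(\tau)+c\,\tau^{3/2}\log^2\frac1\tau\tag{5}$$
and
$$\max\Big\{\kappa h,\frac{\lambda_1}2\Big\}\,\tau\ \le\ \gamma(\tau)\ \le\ \frac{h\tau}2+c\tau^2 .\tag{6}$$

*Proof.* Let $S_k=q(Y_k)$, and let
$$e(\Delta)=\mathbb E\operatorname{dev}(Y_0\mid S_k,\ k<0)$$
be the least error in predicting the leader's output from its infinite quantized past. By induction on $k$, every follower's state at $t_k$ is a function of $S_0,\ldots,S_{k-1}$. Hence $\mathcal E\ge e(\Delta)$.

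Steps 1–4 show that $e(\Delta)/\Delta$ has a limit $\gamma(\tau)$. Step 5 proves (6), and Step 6 proves the upper bound in (5).

*Step 1. The size of the cells.* For $N\ge N_0$, define the cell
$$Q_N(x)=\{z\in\Omega:\ q(CF^kz)=S_k,\ 0\le k<N\}.$$
By (3), $|z-x|\le c\Delta$ on $Q_N(x)$. If $\Delta$ is small enough in terms of $N$ and $\tau$, then $F^{N-N_0}z\in\Omega$. Applying (3) to the last $N_0$ symbols gives
$$|F^Nz-F^Nx|\le c\Delta,\qquad z\in Q_N(x).\tag{7}$$

The *linear model* is (1) with $a_k=C\,DF^k(x)$, where $x$ has law $\nu$ and the offsets are independent of $x$. Differentiating (3) gives $\tau\sum_{k<N_0}|a_kv|\ge\frac\alpha2|v|$, so Lemma 2 applies for each $x$. With expectations over both $x$ and $\theta$, put
$$J_N=-\mathbb E\log\operatorname{vol}Z_N,\qquad D_N=\mathbb E\operatorname{dev}(a_NV\mid x,\theta),\qquad\rho_N=\sup_{v\in Z_N}|DF^N(x)v| .$$
We claim that
$$\rho_N\le c,\qquad\mathbb E\rho_N^2\le c\tau^2 .\tag{8}$$

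The map $DF^{N-N_0}(x)$ sends $Z_N$ into the set $Z_{N_0}$ built at $F^{N-N_0}x$ from the last $N_0$ offsets. Also $\|DF^{N_0}\|\le c$ on $K$. It therefore suffices to bound the radius of $Z_{N_0}$. This radius is at most $2\tau pN_0/\alpha\le c$.

The $pN_0\le c/\tau$ rows $a$ that define $Z_{N_0}$ are uniformly bounded. Hence there is $\beta>0$, independent of $x$ and $\tau$, such that for each unit vector $v$ at least $\beta/\tau$ rows satisfy $|av|\ge2\beta$. Choose a fixed finite net of the unit sphere, so fine that the rows selected for a net point keep their sign and satisfy $|av|\ge\beta$ at the unit vectors near it.

If the radius exceeds $t$, then by convexity $Z_{N_0}$ contains $tv$ for some unit vector $v$. For some net point, at least $\beta/\tau$ independent offset coordinates must then each avoid a prescribed interval of length $\min\{\beta t,1\}$. This has probability at most $ce^{-\beta^2t/\tau}$, which proves (8).

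*Step 2. Passage to the linear model.* Fix a finite time horizon. For $z=x+\Delta v$ with $v$ bounded,
$$\big(q(CF^kz)-S_k\big)/\Delta=\lfloor\theta_k^\Delta+a_kv+O(\Delta)\rfloor .$$
Consider sequences along which $\Delta\to0$, $x$ converges, and $\theta^\Delta$ converges to a point $\theta$ of the open cube. The rescaled cells $(Q_N(x)-x)/\Delta$ are uniformly bounded. Their indicators converge, off finitely many hyperplanes, to the indicator of $Z_N(\theta)$, which has positive volume. The same convergence holds for the pieces obtained by prescribing later symbols relative to those of $x$.

Consequently the rescaled volumes and integrals converge. The medians of $(CF^Nz-Y_N)/\Delta$, for $z$ uniform on the cell, also converge. Indeed, the rows of $a_N$ are nonzero, so the limiting medians are unique.

By Lemma 3(b) and the extended continuous mapping theorem, these statistics converge in law to their counterparts in the linear model, jointly with $x$ and the offsets. Expectations of bounded statistics converge as well. On a cell or piece of zero volume, we replace the uniform law by a point mass at a chosen point of that set. This does not affect the limits.

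For $z$ uniform on $Q_N(x)$, let $\bar z$ be the mean of $F^Nz$ and let $\hat b$ be the median of $CF^Nz$. Define
$$\hat x=\bar z+C^+(\hat b-C\bar z).\tag{9}$$
This estimate depends only on $S_0,\ldots,S_{N-1}$. The scaled error $(\hat x-F^Nx)/\Delta$ converges in law to a function $\zeta$ of $x,\theta_0,\ldots,\theta_{N-1}$. By construction and Lemma 2(b),
$$|\zeta|\le c\rho_N,\qquad\mathbb E|C\zeta|=D_N .\tag{10}$$
In particular,
$$\limsup_{\Delta\to0}e(\Delta)/\Delta\le\inf_{N\ge N_0}D_N .\tag{11}$$

*Step 3. The growth of $J_N$.* Let $\delta$ be the least distance from one of the first $pN$ offset coordinates to $\{0,1\}$. Then $\mathbb E\log(1/\delta)=O(\log N)$. The set $Z_N$ contains the ellipsoid $\{v:v^\top G_Nv<\delta^2\}$, so
$$J_N\le\tfrac12\mathbb E\log\det G_N+O(\log N).$$

By Oseledets' theorem, for almost every $x$ there is an orthonormal basis $v_1,\ldots,v_d$ with $k^{-1}\log|DF^k(x)v_j|\to\tau\lambda_j$. Hadamard's inequality $\det G_N\le\prod_jv_j^\top G_Nv_j$ gives
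$$\limsup_N\frac1{2N}\log\det G_N\le\tau\sum_j\max\{\lambda_j,0\}.$$
The functions on the left are uniformly bounded above. Fatou's lemma and (A3) yield
$$\limsup_NJ_N/N\le\tau h .\tag{12}$$
Note also that $J_N$ is finite and nondecreasing for $N\ge N_0$.

*Step 4. No predictor improves on the linear model.* Fix $N\ge L\ge N_0$. Let $\mathcal P$ be the $\sigma$-field generated by the infinite past $(S_k)_{k<N}$. Let $\pi^*$ be the conditional law, given $\mathcal P$, of the word $R=(S_N,\ldots,S_{N+L-1})$.

Draw $z$ uniformly from $Q_N(x)$. Let $R'$ be its word at the same times, and let $\pi$ be the conditional law of $R'$ given $\mathcal P$. We first compare $\pi$ with $\pi^*$.

At most $c'$ words are produced by points of $Q_N(x)$, and $R$ is one of them. Let $\pi_\varepsilon$ be the mixture of $\pi$ and the uniform law on these words, with weights $1-\varepsilon$ and $\varepsilon$. Since $H(R\mid\mathcal P)=Lh_\Delta$, the expected relative entropy satisfies
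$$\mathbb E\,\mathrm{KL}(\pi^*\|\pi_\varepsilon)\le-\mathbb E\log\big((1-\varepsilon)\pi(R)+\varepsilon/c'\big)-Lh_\Delta .$$
The logarithm is bounded, and $\pi(R)$ converges in law to $\operatorname{vol}Z_{N+L}/\operatorname{vol}Z_N$. By (4), the upper limit of the right side is at most $\sigma_N-\log(1-\varepsilon)$, where
$$\sigma_N=J_{N+L}-J_N-L\tau h .$$
Apply Pinsker's inequality and let $\varepsilon\to0$. This gives
$$\sigma_N\ge0,\qquad\limsup_{\Delta\to0}\mathbb E\|\pi^*-\pi\|_{\mathrm{TV}}\le\sqrt{\sigma_N/2}.\tag{13}$$

Next we show that the future word nearly determines the present output. For a word $r$, let $g(r)$ be the mean of $CF^N$ over the piece of $Q_N(x)$ that produces $r$. By Step 2 and Lemma 2(a), both $\mathbb E|g(R)-Y_N|/\Delta$ and $\mathbb E|g(R')-CF^Nz|/\Delta$ converge to
$$\eta=\mathbb E\,\big|\text{mean of }a_Nv\text{ over }Z_{N+L}\big| .$$
Lemma 2(c) and the Cauchy–Schwarz inequality give
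$$\eta^2\le\tfrac p{12}\,\mathbb E\operatorname{tr}(a_NG_{N+L}^{-1}a_N^\top).$$

For $0\le s<L$, retain in $G_{N+L}$ only the $L$ terms starting at index $N-s$. This can only increase the trace. After the change of variable $DF^{N-s}(x)$, invariance of $\nu$ bounds the expected trace by $\mathbb E\operatorname{tr}(a_sG_L^{-1}a_s^\top)$. These $L$ traces sum to $d$. Hence
$$\eta\le\sqrt{pd/(12L)} .\tag{14}$$

Now let $\hat y$ be the conditional median of $Y_N$ given $\mathcal P$, so that $e(\Delta)=\mathbb E|Y_N-\hat y|$. By (7), $|g(r)-\hat y|\le c\Delta$ for all possible words. Therefore
$$\begin{aligned}e(\Delta)&\ge\mathbb E|g(R)-\hat y|-\mathbb E|g(R)-Y_N|\\&\ge\mathbb E|CF^Nz-\hat y|-\mathbb E|g(R')-CF^Nz|-\mathbb E|g(R)-Y_N|-c\Delta\,\mathbb E\|\pi^*-\pi\|_{\mathrm{TV}} .\end{aligned}$$
Given $\mathcal P$, the point $z$ is uniform on its cell and $\hat y$ is constant. The first term in the last line is thus at least $\Delta(D_N-o(1))$. By (13) and (14),
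$$\liminf_{\Delta\to0}\frac{e(\Delta)}\Delta\ge D_N-c\sqrt{\sigma_N}-2\sqrt{\frac{pd}{12L}} .\tag{15}$$

Telescoping and the monotonicity of $J_N$ give
$$0\le\sum_{N=L}^{M-1}\sigma_N\le L\big(J_{M+L}-J_L-(M-L)\tau h\big).$$
Together with (12), this shows that $J_M/M\to\tau h$ and that the Cesàro means of $\sigma_N$ tend to zero. The Cesàro means of $\sqrt{\sigma_N}$ then tend to zero too.

Average (15) over $L\le N<M$, let $M\to\infty$, and then let $L\to\infty$. Comparison with (11) gives
$$\gamma(\tau):=\lim_{\Delta\to0}\frac{e(\Delta)}\Delta=\inf_{N\ge N_0}D_N=\lim_{M\to\infty}\frac1M\sum_{N=N_0}^{M-1}D_N .\tag{16}$$
This proves the lower bound in (5).

*Step 5. Evaluation of $\gamma$.* In Lemma 2(b) we have $w\le c\rho_N$. By (8),
$$\kappa(J_{N+1}-J_N)\le D_N\le\tfrac12(J_{N+1}-J_N)+c\tau^2 .$$
Averaging over $N$ gives $\kappa\tau h\le\gamma\le\frac12\tau h+c\tau^2$.

It remains to prove $\gamma\ge\tau\lambda_1/2$. Fix $M$, and let $u(x)$ be the first coordinate vector with $|DF^M(x)u|=\|DF^M(x)\|$. Let $\ell_N$ be the length of the interval $\{t:tu\in Z_N\}$.

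Conditioning also on the line $V+\mathbb Ru$ can only decrease the expected deviation. On that line $V$ is uniform on a chord, whose length is $\ell_N(\theta')$. Lemmas 1(b) and 2(a) give
$$D_N\ge\tfrac14\mathbb E\big[|a_Nu|\,\ell_N\big].$$
Lemma 2(b), applied to the one-dimensional model with matrices $a_ku$, gives
$$\mathbb E\log(\ell_N/\ell_{N+1})\le\tfrac12\mathbb E\big[|a_Nu|\,\ell_N\big].$$
Hence
$$\sum_{N=N_0}^{M-1}D_N\ge\tfrac12\big(\mathbb E\log\ell_{N_0}-\mathbb E\log\ell_M\big).$$

As in Step 3, $\mathbb E\log\ell_{N_0}$ is bounded below independently of $M$. By (8), $\ell_M\le c/\|DF^M(x)\|$. By subadditivity, $\mathbb E\log\|DF^M\|\ge M\tau\lambda_1$. Dividing by $M$ and using (16) completes the proof of (6).

*Step 6. A protocol for the network.* Fix $N\ge N_0$ and a directed spanning tree rooted at the leader. Each follower listens only to its parent. Divide the sampling instants into blocks of length $B=\lceil\tau^{-1/2}\rceil$, numbered $0,1,\ldots$.

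We maintain the following property: once block $b-1$ has been sampled, a follower at depth $j$ knows the leader's symbols in all blocks up to $b-j$. This holds for $j=1$. It passes down the tree if, during block $b\ge j$, that follower conveys the leader's block $b-j$ to its children.

During the finitely many blocks with $0\le(b-j)B<N$, the follower does so by steering its output to the symbols in question. Afterwards, the follower and its children compute the estimate (9) from the $N$ leader symbols that precede block $b-j$. All of them know these symbols. Let $z_k$ be the free orbit of this estimate, evaluated at $t_k$.

The children need only the integer array
$$U=\big((q(Cz_k)-S_k)/\Delta\big)_{k\in\text{block }b-j}\in\mathbb Z^{pB}.$$
During block $b$, the follower sets $x_i(t_k)=z_k+\Delta C^+s_k$, where the array $s$ is chosen as follows.

1. If $U=0$, then $s=0$.
2. If $|U|=1$, put $m=\lceil\log_2(2pB+1)\rceil$. Select the $m$ entries of $(Cz_k)_{k\in\text{block }b}$ with the smallest gaps to the next threshold above, breaking ties by a fixed rule. The $2pB$ possible values of $U$ are assigned to distinct nonempty subsets of these entries. The entries in the assigned subset are raised to their thresholds, and the others are unchanged.
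3. If $|U|\ge2$, then $s=2U$.

The children observe the array $(q(y_i(t_k))-q(Cz_k))/\Delta$. In the three cases it is zero, a nonzero array of zeros and ones, or $2U$. They can therefore recover $U$.

To estimate the cost, use stationarity to place the start of block $b-j$ at time $N$, and let $\Delta\to0$. The scaled output error of $z_k$ converges in law to
$$\epsilon_k=C\,DF^{k-N}(F^Nx)\,\zeta,\qquad N\le k<N+(j+1)B .$$
In this range $\|DF^{k-N}-I\|\le cB\tau$. By (8) and (10),
$$\mathbb E|\epsilon_k|\le D_N+cB\tau^2,\qquad\mathbb E\max_k|\epsilon_k|^2\le c\tau^2 .\tag{17}$$

In the limit, $U_k=\lfloor\theta_k+\epsilon_k\rfloor$, and the offsets with $k\ge N$ are independent of the errors. For uniform $\theta$ and a real number $\epsilon$, the variable $X=|\lfloor\theta+\epsilon\rfloor|$ satisfies $\mathbb EX=|\epsilon|$ and $\mathbb EX(X-1)\le\epsilon^2$. Conditional independence and (17) give
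$$\mathbb P(U\ne0)\le cB\tau,\qquad\mathbb E\,|U|(|U|-1)\le cB^2\tau^2 .$$

Since $j\ge1$, the $pB$ scaled gaps in block $b$ are, in the limit, independent uniform variables that are also independent of $U$. The $m$th smallest has mean $m/(pB+1)$. The displacement is bounded by
$$|s|\le\mathbf 1\{|U|=1\}\,m\cdot(m\text{th smallest scaled gap})+2|U|(|U|-1).$$
The right side is a bounded, almost everywhere continuous function of the scaled errors and the offsets. Hence
$$\limsup_{\Delta\to0}\frac{\mathbb E|s|}B\le c\Big(\frac{\tau m^2}B+B\tau^2\Big)\le c\,\tau^{3/2}\log^2\frac1\tau .$$

After the initial blocks, the errors have the same law in every block. Adding the last bound to (17) gives
$$\limsup_{\Delta\to0}\mathcal E/\Delta\le D_N+c\,\tau^{3/2}\log^2(1/\tau).$$
The constant does not depend on $N$, so (16) finishes the proof. ∎

**Corollary 1.** Assume (A1)–(A3) and Case 1, and suppose that exactly one Lyapunov exponent, counted with multiplicity, is positive. On every graph rooted at the leader,
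$$\lim_{\substack{\tau\to0\\\tau\notin\mathcal T}}\ \liminf_{\Delta\to0}\frac{\mathcal E}{\Delta\tau}=\lim_{\substack{\tau\to0\\\tau\notin\mathcal T}}\ \limsup_{\Delta\to0}\frac{\mathcal E}{\Delta\tau}=\frac h2 .$$

*Proof.* Here $h=\lambda_1$, so the bounds in (5) and (6) agree to first order. ∎

**Remark 1.** The lower bound also applies to a central controller that sees the leader's symbols and the exact states of all followers. Thus such a controller has no first-order advantage over any fixed rooted graph. By (8) and (10), the protocol of Step 6 also makes the time-averaged mean *state* error at most $(c\tau+o(1))\Delta$ as $\Delta\to0$.

**Remark 2.** If round-off is modeled as white noise of variance $\Delta^2/12$, the Kalman predictor for $\dot x=\lambda x$, $\lambda>0$, has root-mean-square error asymptotic to $\Delta\sqrt{\tau\lambda/6}$. The floor in Theorem 1 is linear in $\tau$. The gain comes from the sharp edges of the quantization cells, as in [12].

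**Remark 3.** The order of the limits matters to the proof, and no rate in $\Delta$ is claimed. Step 6 uses exact knowledge of the model and error-free links. It establishes attainability and is not designed for robustness.

### B. Quantized coupling with an adjustable zooming parameter

The next theorem needs neither fine quantization nor (A3), and it has no exceptional sampling periods.

**Theorem 2.** Assume (A1), (A2), Case 2 and $\tau\le\tau_0$.

(a) If $h>0$, then for each $\Lambda$ there is $\varepsilon_0>0$ such that $\mathcal E\ge\varepsilon_0$ for every quantizer with at most $\Lambda$ levels and every schedule.

(b) Let $\bar y>\max_{x\in K,\,l}|(Cx)^l|$. Use the three-level quantizer with thresholds $\pm1$, and let the $\mu_k$ be independent and uniform on $(0,\bar y)$. Then
$$\mathcal E\le\frac{(n-1)\,p\,\bar y}{\log2}\,\tau h .$$

Consequently, some finite-level quantizer and schedule give $\mathcal E=0$ if and only if $h=0$.

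*Proof.* (a) Condition on the schedule. By (4), we can fix $\Delta$ with $h_\Delta>0$. Let $X_k$ consist of the leader's symbol at $t_k$ together with $\lfloor Y_k/\Delta\rfloor$. On a fixed box containing $CK$, this is a quantization of $Y_k$ with at most $\Lambda'$ intervals per coordinate. The number $\Lambda'$ does not depend on $k$, $q$ or the schedule.

A follower's output $y_i(t_k)$ is a function of $X_0,\ldots,X_{k-1}$. Guess $X_k$ by applying the same quantization to the point of the box nearest to $y_i(t_k)$. For any $s>0$, a wrong guess requires either an output error greater than $s$ or a coordinate of $Y_k$ within $s$ of a threshold. The probability of a wrong guess is therefore at most
$$\frac{\mathbb E|y_i(t_k)-Y_k|}{s}+p\Lambda'\omega(s),\qquad\omega(s)=\sup_{l,a}\mathbb P(|Y_0^l-a|\le s).$$
Lemma 3(a) gives $\omega(s)\to0$ as $s\to0$.

Let $\delta$ be the average probability of a wrong guess over $1\le k\le M$. Fano's inequality and concavity give
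$$h_\Delta\le\frac1MH(X_1,\ldots,X_M\mid X_0)+\frac{p\log\Lambda'}{M}\le H_2(\delta)+\delta\,p\log\Lambda'+\frac{p\log\Lambda'}M .$$
Hence $\delta\ge\delta_0>0$ for all large $M$, uniformly in $q$ and the schedule. Choose $s$ with $p\Lambda'\omega(s)\le\delta_0/2$. The average mean error is then at least $\varepsilon_0=s\delta_0/2$.

(b) Use a spanning tree rooted at the leader, and ignore the symbols at $t_0$. At time $t_k$, each follower sets its output to the conditional median of its parent's output, given the parent's earlier symbols and $\mu_1,\ldots,\mu_{k-1}$. All these outputs lie in $(-\bar y,\bar y)^p$.

Fix a parent and a coordinate $l$. Let $\xi_k$ be the parent's symbol, and let $\Gamma_k$ be the conditional distribution function of coordinate $l$ of its output, given the same data. The variable $\mu_k$ is independent of this output and of these data. The symbol $\xi_k$ compares the coordinate with both $\mu_k$ and $-\mu_k$. Thus
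$$H(\xi_k\mid\xi_1,\ldots,\xi_{k-1},\mu)\ge\frac1{2\bar y}\,\mathbb E\int_{-\bar y}^{\bar y}H_2(\Gamma_k(s))\,ds .$$
By Lemma 1(a), the right side is at least $(\log2)/\bar y$ times the mean error between child and parent in coordinate $l$.

Sum over $1\le k\le M$. The left side becomes $H(\xi_1,\ldots,\xi_M\mid\mu)$. Given $\mu$, these symbols are functions of the leader's symbols.

For any $\Delta>0$, each coordinate of the leader's symbol is determined by $\mu_k$ and $\lfloor Y_k/\Delta\rfloor$, except with probability at most $2\Delta/\bar y$. Therefore
$$\limsup_{M\to\infty}\frac1MH(\xi_1,\ldots,\xi_M\mid\mu)\le h_\Delta+\frac{2p\Delta\log3}{\bar y}.$$
The right side tends to $\tau h$ as $\Delta\to0$. So the time-averaged error per edge and coordinate is at most $\bar y\tau h/\log2$. Adding over $p$ coordinates and at most $n-1$ edges proves (b). ∎

**Remark 4.** Part (a) covers geometrically decreasing schedules, but not encoders that adapt to past symbols, as in [2]–[4]. Part (b) keeps the thresholds spread over the output range. This differs from the zooming-in stage of [1], whose argument needs the absolute velocities to remain unsaturated while $\mu\to0$. That requirement fails along a nonzero synchronous orbit. No result of [1] is used here.

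## IV. Examples

Both examples are analytical.

First, consider Lorenz systems with the classical parameters $(10,28,8/3)$ and $C=I_3$. The attractor carries an ergodic SRB measure that satisfies (A3) and has exactly one positive exponent [20], [21]. Assumption (A1) is automatic.

If (A2) failed, $K$ would lie in a plane. Projecting the vector field onto that plane and cutting it off would give a surface flow of positive entropy, which is impossible [22].

Corollary 1 therefore applies. With the commonly computed value $\lambda_1\approx0.906$, the optimal mean $l_1$ state error of a rooted Lorenz network is about $0.45\,\Delta\tau$ in the limit considered. By Theorem 2(a), no finite-level quantizer with a prescheduled zooming parameter brings the error to zero for $\tau\le\tau_0$.

Next, consider harmonic oscillators with the velocity as output, and let $\nu$ be the invariant measure on a nonzero orbit. Assumptions (A1) and (A2) hold, and $h=0$. Theorem 2(b) gives zero time-averaged mean velocity error with three symbols. The same conclusion holds for the outputs of agents on limit cycles or quasi-periodic tori, whenever (A1) and (A2) are satisfied.

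## V. Conclusion

Under (A1)–(A3), the high-resolution error floor of a leader–follower network with a fixed uniform quantizer is governed by the product $\Delta\tau h$. For $h>0$ and small sampling periods outside a countable set, the leading coefficient lies between $0.392$ and $\frac12$ on every rooted graph. It equals $\frac12$ when exactly one Lyapunov exponent is positive. Under (A1) and (A2), prescheduled zooming of a finite-level quantizer can remove the time-averaged floor precisely when $h=0$.

Open problems include the exact coefficient for several positive exponents, the behavior at fixed $\Delta$, and the cost of underactuation.
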